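\documentclass[11pt]{article}

\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bbP}{\mathbb P}
\newcommand{\Reals}{\mathbb R}
\newcommand{\DP}{\operatorname{DP}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\iid}{\mathrel{\overset{\mathrm{iid}}{\sim}}}
\newcommand{\sA}{\mathcal A}
\newcommand{\sC}{\mathcal C}
\newcommand{\Phat}{\widehat P}

\title{A Sharp Threshold for Bayesian Learning of a Shrinkage Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  \citet{Linero2026} shows that a hyperprior on the concentration parameter of a Dirichlet process cannot learn, from continuous data, how far to shrink the empirical distribution toward a prior guess $H$. I ask whether any other prior can. The answer depends on the total variation distance $\Delta_N$ from the posterior mean to the segment joining $H$ and the empirical distribution. If $\Delta_N = O(1/N)$, then a prior that keeps shrinking when $H$ is true is inconsistent at all nearby alternatives. If $N\Delta_N$ may diverge, however slowly, then the weight can be learned. I also identify the priors that shrink exactly along a line, with an arbitrary data-dependent weight. They are the mixtures of Dirichlet processes over the concentration parameter, unless $H$ has finite support, in which case there are more.
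\end{abstract}

\section{Introduction}

Shrinking the empirical distribution $\bbP_N$ of $Y_1, \ldots, Y_N \iid P_0$ toward a guess $H$ works best when the amount of shrinkage responds to the quality of the guess. The obvious Bayesian way to arrange this is the model of \citet{Antoniak1974},
\begin{align}
  \label{eq:model}
  \alpha \sim \pi,
  \quad [P \mid \alpha] \sim \DP(\alpha, H),
  \quad [Y_1, Y_2, \ldots \mid P] \iid P,
\end{align}
whose posterior mean is $wH + (1-w)\bbP_N$ with $w = \E\{\alpha/(\alpha+N) \mid Y_{1:N}\}$. \citet{Linero2026} shows that, for continuous data, the limit of $w$ is set by the tail of $\pi$ and not by $P_0$. Either the shrinkage disappears even when $H$ is true, or the posterior is inconsistent when $H$ is false. He concludes that the weight can be learned by cross-validation but not by Bayesian reasoning. As \eqref{eq:model} is only one family of priors, this raises a question. \emph{Is there any prior whose posterior mean is, at least approximately, a shrinkage estimate of this form, with a weight that learns whether $H$ is true?}

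Let $H$ be a continuous (atomless) distribution on $\Reals^d$. For an arbitrary prior, let $\Phat_N$ be the posterior mean of $P$, and define
\begin{align*}
  W_N = 1 - \Phat_N(\{Y_1, \ldots, Y_N\}),
  \qquad
  \Delta_N = \operatorname*{ess\,sup} \big\| \Phat_N - W_N H - (1 - W_N)\, \bbP_N \big\|,
\end{align*}
where $\|\cdot\|$ is the total variation norm and the essential supremum is over $Y_{1:N} \sim H^N$. Thus $W_N$ is the shrinkage weight, and $\Delta_N$ measures how far the posterior mean is from being a shrinkage estimate. Under \eqref{eq:model}, $\Delta_N = 0$. Let $\sC$ be the set of $P_0$ for which $dP_0/dH$ is continuous and bounded away from zero and infinity. Limits of random quantities are in $P_0$-probability throughout. The main result is the following.

\begin{theorem}
  \label{thm:main}
  Consider priors whose posterior is determined $H^N$-almost surely for every $N$.
  \begin{enumerate}[label=(\alph*)]
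  \item Suppose $\Delta_N = O(1/N)$. If $W_N \not\to 0$ when $P_0 = H$, then there is an $r > 0$ such that the posterior is inconsistent at every $P_0 \ne H$ with $|dP_0/dH - 1| \le r$.
  \item Suppose $\Delta_N = o(1/N)$. If $W_N \to 1$ when $P_0 = H$, then $W_N \to 1$ for every $P_0 \in \sC$, and the posterior mean converges to $H$ throughout $\sC$.
  \item For every sequence $\omega_N \to \infty$ there is a countable mixture of Dirichlet processes, not depending on $N$, such that $\Delta_N \le \omega_N/N$ for large $N$, $W_N \to 1$ when $P_0 = H$, and $W_N \to 0$ for every other $P_0 \in \sC$. Its posterior is consistent throughout $\sC$.
  \end{enumerate}
\end{theorem}

So Linero's dilemma is faced by every prior that is within $O(1/N)$ of linear shrinkage, and this order cannot be enlarged.

The second result explains why \eqref{eq:model} is the model in which the dilemma appears. Now let $H$ be any distribution on $\Reals^d$, possibly with atoms. Say that a prior \emph{shrinks linearly toward $H$} if its mean is $H$ and, for every $N \ge 1$, there is a real-valued statistic $w_N$ with $\Phat_N = w_N H + (1-w_N)\bbP_N$ almost surely under the prior predictive law. The statistic may depend on the data in any way.

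\begin{theorem}
  \label{thm:char}
  \leavevmode
  \begin{enumerate}[label=(\alph*)]
  \item If $H$ has infinite support, then a prior shrinks linearly toward $H$ if and only if it has the form \eqref{eq:model} for some distribution $\pi$ on $[0,\infty]$.
  \item If $H$ has $m$ support points, $3 \le m < \infty$, then a prior shrinks linearly toward $H$ if and only if it is a mixture of the laws $S_r$, $0 \le r \le \infty$, obtained by conditioning a Dirichlet process with mean $H$ on $\KL(H \| P) = r$.
  \end{enumerate}
\end{theorem}

Section~\ref{sec:background} gives the precise definitions, including those of the endpoint cases.

\subsection{Comments}

When the weight is not allowed to depend on the data, linear shrinkage is a classical characterization of Dirichlet priors; see \citet{Zabell1982} on Johnson's postulate, \citet{DiaconisYlvisaker1979}, \citet{Regazzini1978} and \citet{Lo1991}. \citet{Bacallado2017} and \citet{SarievSavov2023} give related postulates for other families.

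The closest earlier work is that of \citet{HansenPitman2000}. They show that if the predictive distributions of an exchangeable sequence combine a fixed continuous $H$ with point masses at the observations, then the weights can depend only on the pattern of ties. This explains the exactly linear case of Theorem~\ref{thm:main}(a,b). Together with the classification of Gibbs partitions by \citet{GnedinPitman2006}, it also essentially gives Theorem~\ref{thm:char}(a) for continuous $H$, and I do not claim that case as new. The argument is not available when $H$ has atoms, because the weight under \eqref{eq:model} then does depend on which values are observed. The consistency results of \citet{James2008}, \citet{JangLeeLee2010} and \citet{DeBlasi2013} concern species sampling priors, all of which have $\Delta_N = 0$. I do not know of earlier results for priors that are only approximately linear, or of the characterization with data-dependent weights when $H$ has atoms.

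Some ideas in the proofs are borrowed. Prior components that are eliminated by a single observation go back to \citet{Freedman1965}, and ordering components so that the first survivor dominates resembles the stepwise Bayes method of \citet{Hsuan1979}. Theorem~\ref{thm:char} is an analogue of the theorem of \citet{Schoenberg1938} on spherical symmetry, and I pass from (b) to (a) through multiply monotone functions, in the manner of \citet{Williamson1956}.

\subsection{What This Means in Practice}

\citet{Linero2026} suggests choosing $\alpha$ by the leave-one-out continuous ranked probability score (CRPS). Take a single sample on the line, with empirical distribution function $F_N$, and a fixed continuous $H$ with finite mean. The average score is a quadratic in $\lambda = \alpha/(\alpha+N-1)$, namely $\lambda^2 T + (N-\lambda)^2 U/(N-1)^2$ with $T = \int (F_N - H)^2 \, dy$ and $U = \int F_N(1-F_N) \, dy$. Its minimizer on $[0,1]$ is
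\begin{align*}
  \widehat\lambda = \min\left\{1, \frac{NU}{(N-1)^2 T + U}\right\}.
\end{align*}
This stays away from zero when $P_0 = H$, since then $T = O_P(1/N)$, and it tends to zero for every other $P_0 \in \sC$. By Theorem~\ref{thm:main}(a), no prior has a posterior mean that is uniformly within $O(1/N)$ of the tuned estimate in total variation.

The choice of total variation matters. In a metric $\rho$ for weak convergence there is no obstruction at all.

\begin{proposition}
  \label{prop:weak}
  Let $H$ be continuous, let $w_N \in [0,1]$ be any symmetric statistics, and let $\epsilon_N \in (0,1)$. There is a prior such that $\rho\{\Phat_N, w_N H + (1-w_N)\bbP_N\} \le \epsilon_N$, $H^N$-almost surely, for every $N$.
\end{proposition}

The priors in Theorem~\ref{thm:main}(c) and Proposition~\ref{prop:weak} mark the limits of the impossibility result, and I do not recommend them for data analysis. I also keep $H$ fixed throughout, so an estimated target $H_\theta$ is not covered.

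\section{Some Background}
\label{sec:background}

For a prior $\Pi$, let $M_N = \int P^N \, \Pi(dP)$ be the prior predictive law of $Y_{1:N}$. The standing assumption in Theorem~\ref{thm:main} is that $H^N \ll M_N$ for all $N$; without it, the behavior of the posterior under $H$ would depend on an arbitrary choice of version. We write $\Phat_y$ and $W_N(y)$ for the values of $\Phat_N$ and $W_N$ at $Y_{1:N} = y$, and take them to be symmetric in $y$. The norm is $\|\mu\| = \sup_{|g| \le 1} |\mu g|$, where $\mu g = \int g \, d\mu$. If $\Phat_N$ is within $\eta$ of $wH + (1-w)\bbP_N$ for some $w \in [0,1]$, then $|W_N - w| \le \eta/2$. Using the particular weight $W_N$ in the definition of $\Delta_N$ therefore costs at most a factor of two.

Following \citet{Linero2026}, we metrize weak convergence by $\rho(P,Q) = \sum_k 2^{-k} |Pf_k - Qf_k|$ for suitable continuous $f_k$ with $|f_k| \le 1$. The posterior is \emph{consistent} at $P_0$ if $\Pr\{\rho(P,P_0) > \epsilon \mid Y_{1:N}\} \to 0$ for all $\epsilon > 0$. Since $\rho$ is bounded and convex, this implies $\rho(\Phat_N, P_0) \to 0$.

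We use three standard facts about $P \sim \DP(\alpha,H)$ \citep{Ferguson1973,Antoniak1974}. The posterior is $\DP\{\alpha+N, (\alpha H + N\bbP_N)/(\alpha+N)\}$. The variance of $Pf_k$ is at most $1/(\alpha+1)$, so that $\E\rho(P,H) \le (\alpha+1)^{-1/2}$. For continuous $H$, the restriction of $M_N$ to samples without ties is $L_N(\alpha) H^N$, where $L_N(\alpha) = \prod_{i=0}^{N-1} \alpha/(\alpha+i)$. We let $\DP(\infty,H)$ be the point mass at $H$ and $\DP(0,H)$ the law of $\delta_Z$ with $Z \sim H$. The \emph{$k$th dyadic partition} of $\Reals^d$ consists of the dyadic cubes of side $2^{-k}$ in $[-k,k)^d$, together with the complement of their union.

Suppose next that $H$ has $m \ge 3$ support points with masses $h = (h_1,\ldots,h_m)$. A prior with mean $H$ is then a law for a vector $p$ in the simplex. Let
\begin{align*}
  R = \KL(h \| p) = \sum_{i=1}^m h_i \log (h_i/p_i),
  \qquad x_i = \log(p_i/p_m), \quad i < m.
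\end{align*}
As a function of $x \in \Reals^{m-1}$, $R$ is smooth and strictly convex, tends to infinity with $|x|$, and vanishes at the point $x^*$ corresponding to $p = h$. Hence $x \mapsto (r, \xi) = (R(x), (x-x^*)/|x-x^*|)$ is a diffeomorphism from $\Reals^{m-1} \setminus \{x^*\}$ onto $(0,\infty) \times \mathbb S^{m-2}$. Write $dx = J(r,\xi) \, dr \, d\xi$ and $\nu(r) = \int J(r,\xi) \, d\xi$, and let $S_r$ be the law $J(r,\xi) \, d\xi/\nu(r)$ on $\{R = r\}$. In these coordinates $\DP(\alpha,H)$ has density $e^{-\alpha R}/Z(\alpha)$, where
\begin{align}
  \label{eq:Z}
  Z(\alpha) = \int_0^\infty e^{-\alpha r} \nu(r) \, dr
  = \frac{1}{\Gamma(\alpha)} \prod_{i=1}^m h_i^{-\alpha h_i} \, \Gamma(\alpha h_i).
\end{align}
So $S_r$ is its conditional law given $R = r$, whatever the value of $\alpha \in (0,\infty)$. We set $S_0 = \DP(\infty,H)$ and $S_\infty = \DP(0,H)$.

\section{The High Level Argument}
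\label{sec:high}

\paragraph{Exactly linear priors.}

Let $g_N$ be the density of the part of $M_N$ that is absolutely continuous with respect to $H^N$. If $\Delta_N = 0$, then $g_{N+1}(y,x) = g_N(y) W_N(y)$ does not depend on $x$. A symmetric function that does not depend on its last argument is constant. So when every $\Delta_N$ vanishes, every $g_N$ and every $W_N$ is constant. This argument does not survive approximation, since a small error in total variation allows the predictive density to vanish on a small set.

\paragraph{Nearly linear priors.}

What survives is a monotonicity property. Let $v_N = (1-W_N)/N$ be the mass given to each observation. Comparing the two orders in which the next two observations could arrive shows that, while $W_N$ is not small, a new value cannot increase $v_N$ on average by more than $O(\Delta_N/N)$. Now a sample from $(1-r)H + rQ$ can be arranged as about $(1-r)N$ draws from $H$ followed by about $rN$ draws from $Q$. The prior comes to trust $H$ during the first stretch, and the second stretch can lower the weight by only $O(r + rN\Delta_N)$.

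\paragraph{Getting past the threshold.}

Remove a small set, or \emph{hole}, from the base measure of a Dirichlet process. This changes the predictive distribution very little, but one observation in the hole rules the process out. If many such processes are mixed with rapidly decreasing weights, the posterior selects the first one whose hole is empty. We give a large $\alpha$ to holes that are spread evenly over the space, and a small $\alpha$ to slightly bigger holes that are local. Under $H$, the local holes are filled first because they are bigger. Under any other $P_0 \in \sC$, there are local holes in a region of low density, and these outlast the spread ones. The difference is decisive once the holes are much larger than $1/N$.

\paragraph{Why the Dirichlet process appears.}

For a normal mean, spherically symmetric priors give Bayes estimates that shrink along the ray through the observation. For multinomial data, the role of the spheres is played by the level sets of $R$. A prior that shrinks linearly on an infinite space is spherical in this sense on every finite partition. As in Schoenberg's theorem, the only radial profiles available in all dimensions are mixtures of $e^{-\alpha R}$.

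\section{Formal Arguments}
\label{sec:formal}

We begin with the monotonicity property. Write $\bar\Delta_n = \max(\Delta_n, \Delta_{n+1})$, and recall that $v_n = (1-W_n)/n$.

\begin{lemma}[One more observation]
  \label{lem:step}
  Let $n \ge 1$ and let $Q$ be a distribution with $Q \le \Lambda H$. For $H^n$-almost every $y$,
  \begin{align*}
    W_n(y) \left\{ \int v_{n+1}(y,x) \, Q(dx) - v_n(y) \right\} \le \frac{4\Lambda \bar\Delta_n}{n}.
  \end{align*}
\end{lemma}

\begin{proof}
  Abbreviate $w = W_n(y)$, $v = v_n(y)$ and $v'(x) = v_{n+1}(y,x)$, and let $A$ be the complement of $\{y_1,\ldots,y_n\}$. For $M_n$-almost every $y$, and hence for $H^n$-almost every $y$, the predictive law of the next two observations is
  \begin{align*}
    \E(P \otimes P \mid Y_{1:n} = y)(dx,dx') = \Phat_y(dx) \, \Phat_{(y,x)}(dx').
  \end{align*}
  Let $G$ be its restriction to $A \times A$. The left side shows that $G$ is symmetric, with total mass $\E\{P(A)^2 \mid Y_{1:n} = y\} \ge w^2$. On the right side, first replace the restriction of $\Phat_y$ to $A$ by $wH$. Then, for $H$-almost every $x$, replace $\Phat_{(y,x)}$ by its linear approximation. Each replacement costs at most $\bar\Delta_n$, so $\|G - G_0\| \le 2\bar\Delta_n$, where
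  \begin{align*}
    G_0(dx,dx') = w \, H(dx) \left[ \{1 - (n+1)v'(x)\} H(dx') + v'(x) \, \delta_x(dx') \right].
  \end{align*}
  The total mass of $G_0$ is $w(1 - nHv')$, while $w^2 = w(1-nv)$. Therefore
  \begin{align*}
    nw(Hv' - v) \le 2\bar\Delta_n.
  \end{align*}
  Next let $q = dQ/dH$, with $0 \le q \le \Lambda$. The function $q(x) - q(x')$ is bounded by $\Lambda$ in absolute value. It integrates to zero under $G$ and to $-(n+1)w(Qv' - Hv')$ under $G_0$. Therefore
  \begin{align*}
    (n+1) w \, |Qv' - Hv'| \le 2\Lambda\bar\Delta_n.
  \end{align*}
  The result follows from the last two displays, because $\Lambda \ge 1$.
\end{proof}

Iterating the lemma gives a finite-sample inequality.

\begin{theorem}
  \label{thm:finite}
  Let $1 \le n < N$, and let $Y_1,\ldots,Y_N$ be independent, each with a law bounded by $\Lambda H$. Then
  \begin{align*}
    \E W_N^2 \ge \E\left\{ 1 - \frac Nn (1 - W_n) \right\}_+^2 - 8\Lambda N \sum_{k=n}^{N-1} \frac{\bar\Delta_k}{k}.
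  \end{align*}
\end{theorem}

\begin{proof}
  For $n \le k \le N$ let $X_k = 1 - Nv_k$. Then $X_N = W_N$ and $(X_k)_+ \le W_k$. Convexity of $z \mapsto z_+^2$ and Lemma~\ref{lem:step} give
  \begin{align*}
    \E\{(X_{k+1})_+^2 \mid Y_{1:k}\}
    \ge (X_k)_+^2 - 2N (X_k)_+ \{\E(v_{k+1} \mid Y_{1:k}) - v_k\}
    \ge (X_k)_+^2 - \frac{8\Lambda N\bar\Delta_k}{k}.
  \end{align*}
  Take expectations and sum over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
  Let $D = \limsup_N N\Delta_N < \infty$, and suppose $P_0 = (1-r)H + rQ$ with $0 < r < 1$ and $Q \le \Lambda H$. Generate the sample by first deciding which draws come from $H$. Since $W_N$ is symmetric, we may list those first. With probability tending to one there are at least $n = \lfloor (1-r)N - N^{2/3} \rfloor$ of them. Apply Theorem~\ref{thm:finite} conditionally on their number. As $N/n \to 1/(1-r)$ and $N\sum_{k=n}^{N-1} k^{-2} \to r/(1-r)$, we obtain
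  \begin{align}
    \label{eq:transfer}
    \E_{P_0} W_N^2 \ge \frac{\E_H (W_n - r)_+^2}{(1-r)^2} - \frac{8\Lambda D r}{1-r} - o(1).
  \end{align}
  As $N$ varies, $n$ takes every sufficiently large integer value.

  For (a), we have $c = \limsup_n \E_H W_n^2 > 0$. If $|dP_0/dH - 1| \le r$, then $P_0$ has the form above with $\Lambda = 2$. Since $(W_n - r)_+^2 \ge W_n^2 - 2r$, \eqref{eq:transfer} gives $\limsup_N \E_{P_0} W_N^2 \ge c - 2r - 16Dr/(1-r)$. Choose $r$ so that this is positive. Then $W_N \not\to 0$ under $P_0$, and for $P_0 \ne H$ inconsistency follows from
  \begin{align*}
    \rho(\Phat_N, P_0) \ge W_N \, \rho(H,P_0) - \rho(\bbP_N,P_0) - \Delta_N.
  \end{align*}

  For (b), every $P_0 \in \sC$ has the form above for some $r$ and $\Lambda$. Because $D = 0$ and $W_n \to 1$ under $H$, the right side of \eqref{eq:transfer} tends to one.
\end{proof}

We turn to the construction that shows the order $1/N$ to be sharp.

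\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
  \emph{The prior.} For $I \ge 1$ choose a partition $\sA_I$ of $\Reals^d$, up to an $H$-null set, into at most $I$ cells of positive $H$-measure, such that for every bounded continuous $f$
  \begin{align}
    \label{eq:osc}
    \sum_{A \in \sA_I} H(A) \osc_A f \longrightarrow 0 \quad \text{as } I \to \infty.
  \end{align}
  Here $\osc_A f = \sup_A f - \inf_A f$. One can start with the trivial partition and continue with the dyadic partitions, discarding null cells and repeating each partition as often as needed. Let $j_N = \lceil \log_2 N \rceil$. Choose integers $1 = I_3 \le I_4 \le \cdots$ tending to infinity so slowly that, with $K_j = \lceil \exp(I_j^3) \rceil$,
  \begin{align}
    \label{eq:slow}
    2^{1-j} K_j \le \min_{A \in \sA_{I_j}} H(A),
    \qquad I_{2j} \le I_j + 1,
    \qquad 4 I_{j_N}^5 \le \omega_N \text{ for large } N.
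  \end{align}
  All three conditions can be met by postponing each increase of $I_j$.

  The holes come in \emph{stages} $j = 3, 4, \ldots$, and stage $j$ has $K_j$ \emph{rounds}. Each round contains
  \begin{itemize}
  \item one \emph{spread} hole $B$, with $H(B \cap A) = 2^{-j} H(A)$ for every $A \in \sA_{I_j}$, and
  \item for each $A \in \sA_{I_j}$, one \emph{local} hole $B \subseteq A$, with $H(B) = (1 + 1/I_j) 2^{-j}$.
  \end{itemize}
  Within a stage we take the spread holes to be pairwise disjoint, and likewise the local holes. This is possible by \eqref{eq:slow}, because $H$ is atomless. List the holes as $B_1, B_2, \ldots$ in order of stage and round. If $B_\ell$ is in stage $j$, put $\alpha_\ell = 2^j I_j^5$ when it is spread and $\alpha_\ell = 1$ when it is local. The prior is
  \begin{align*}
    \Pi = \sum_\ell \pi_\ell \DP(\alpha_\ell, H_\ell), \qquad H_\ell = H(\cdot \mid B_\ell^c),
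  \end{align*}
  where the weights $\pi_\ell > 0$ decrease so quickly that, for $B_\ell$ in stage $j$,
  \begin{align}
    \label{eq:weights}
    \sum_{\ell' > \ell} \pi_{\ell'} \le \frac{\pi_\ell}{j \, 2^{4^j} \, (4^j)!}.
  \end{align}

  \medskip
  \noindent\emph{The posterior.} Call a hole \emph{empty} if it contains no observation. On samples without ties, the density of $M_N$ with respect to $H^N$ is the sum over $\ell$ of
  \begin{align}
    \label{eq:post}
    \pi_\ell \, L_N(\alpha_\ell) \, \{1 - H(B_\ell)\}^{-N} \, 1(B_\ell \text{ is empty}),
  \end{align}
  and the posterior probability of component $\ell$ is proportional to \eqref{eq:post}. Some hole is always empty, since $K_j \to \infty$, and so $H^N \ll M_N$. We have $1/N! \le L_N(\alpha_\ell) \le 1$ and $H(B_\ell) \le 1/2$. By \eqref{eq:weights}, if the first empty hole is in a stage $j$ with $N \le 4^j$, then its component has posterior probability at least $1 - 1/j$.

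  Also, $W_N$ is the posterior mean of $\alpha_\ell/(\alpha_\ell+N)$, and $\|H_\ell - H\| = 2H(B_\ell) \le 4 \cdot 2^{-j}$ in stage $j$. Treating $j \ge j_N$ and $j < j_N$ separately, we get for large $N$
  \begin{align*}
    \Delta_N \le \sup_\ell \frac{\alpha_\ell}{\alpha_\ell+N} \|H_\ell - H\|
    \le 4 \sup_j \min\left(2^{-j}, \frac{I_j^5}{N}\right)
    \le \frac{4I_{j_N}^5}{N} \le \frac{\omega_N}{N}.
  \end{align*}

  \medskip
  \noindent\emph{Early stages.} Fix $P_0 \in \sC$, with $c \le f = dP_0/dH \le C$ and $c > 0$, and write $I = I_{j_N}$. Then $I \to \infty$, and $I = O(\log\log N)$ by \eqref{eq:slow}. The expected number of empty holes in the stages with $N2^{-j} \ge I^4$ is at most
  \begin{align*}
    (I+1) \lceil e^{I^3} \rceil \sum_{k \ge 0} \exp(-c \, 2^k I^4) \longrightarrow 0.
  \end{align*}
  Call the next stages, those with $I^2 \le N2^{-j} < I^4$, the \emph{window}. There are at most $2\log_2 I + 1$ of them. For large $N$ they satisfy $j_N/2 \le j \le j_N$, so that $N \le 4^j$ and $I - 1 \le I_j \le I$.

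  \medskip
  \noindent\emph{Good and bad holes.} If $P_0 = H$, call the spread holes \emph{good} and the local holes \emph{bad}. If $P_0 \ne H$, choose $\delta > 0$ with $H(f < 1 - 4\delta) > 0$. By \eqref{eq:osc}, for large $N$, each stage of the window has a cell on which $f \le 1 - 3\delta$, and its spread holes satisfy $P_0(B) \ge (1-\delta)2^{-j}$. In this case, fix one such cell for each stage, call its local holes good, and call the spread holes bad.

  In both cases, each round of the window has one good hole $B$ and at most $I$ bad holes $B'$, and $P_0(B') - P_0(B) \ge 2^{-j}/I$ for large $N$. It follows that
  \begin{align}
    \label{eq:ratio}
    \frac{\Pr(B' \text{ is empty})}{\Pr(B \text{ is empty})}
    = \left\{ \frac{1 - P_0(B')}{1 - P_0(B)} \right\}^N
    \le \exp(-N2^{-j}/I) \le e^{-I}.
  \end{align}
  Go through the rounds of the window in order, and stop when the expected number of empty good holes accumulated \emph{within the current stage} first reaches $I$. The stopping round is not random. It exists for large $N$: the last stage of the window has $N2^{-j} < 2I^2$, so its expected number of empty good holes is at least $\exp\{(I-1)^3 - 8CI^2\} \ge I$.

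  The good holes in a stage are disjoint, so the events that they are empty are pairwise negatively correlated. The variance of their count is therefore at most its mean. By Chebyshev's inequality, some good hole up to the stopping round is empty with probability at least $1 - 1/I$. On the other hand, each stage contributes at most $I+1$ to the expected number of empty good holes up to that round. By \eqref{eq:ratio}, the expected number of empty bad holes in the window, up to and including that round, is at most
  \begin{align*}
    (2\log_2 I + 1)(I+1) \, I e^{-I} \longrightarrow 0.
  \end{align*}

  \medskip
  \noindent\emph{Conclusion.} With probability tending to one, the first empty hole $B_\ell$ is in the window and is not bad. The posterior probability of its component therefore tends to one. If $P_0 = H$, this hole is spread and $\alpha_\ell/N \ge (I-1)^5/I^4 \to \infty$, so $W_N \to 1$. Otherwise it is local and $\alpha_\ell = 1$, so $W_N \to 0$. In either case the posterior within this component is a Dirichlet process whose concentration exceeds $N$ and whose mean tends weakly to $P_0$, which gives consistency.
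\end{proof}

For the characterization we treat finite spaces first. For a vector of counts $n = (n_1,\ldots,n_m)$, write $N = \sum_i n_i$ and $p^n = \prod_i p_i^{n_i}$. The posterior mean is $\int p^n p \, d\Pi / \int p^n \, d\Pi$, so $\Pi$ shrinks linearly toward $h$ if and only if
\begin{align}
  \label{eq:parallel}
  \int p^n (p - h) \, \Pi(dp) \ \text{ is a multiple of } \ n - Nh \quad \text{for every } n.
\end{align}
The case $n = 0$ says that the prior mean is $h$. Define the vector fields
\begin{align*}
  \partial_i = p_i \Big( \frac{\partial}{\partial p_i} - \sum_k p_k \frac{\partial}{\partial p_k} \Big), \qquad i = 1, \ldots, m.
\end{align*}
They are tangent to the simplex, and in its interior $\partial_i = \partial/\partial x_i$ for $i < m$. Direct calculation gives $\partial_i p^n = (n_i - Np_i)p^n$ and $\partial_i R = p_i - h_i$.

\begin{proof}[Proof of Theorem~\ref{thm:char}(b)]
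  \emph{Sufficiency.} Let $\phi$ be continuous with compact support in $[0,\infty)$, and put $\psi(r) = \int_0^\infty e^{-Nt}\phi(r+t) \, dt$, so that $N\psi - \psi' = \phi$. Expanding $\int \partial_i\{p^n \psi(R)\} \, dx = 0$ gives the first $m-1$ coordinates of
  \begin{align}
    \label{eq:parts}
    \int p^n (p-h) \, \phi(R) \, dx = (n - Nh) \int p^n \psi(R) \, dx,
  \end{align}
  and the last follows because the coordinates on each side sum to zero. Letting $\phi$ approach a point mass at $r$ shows that $S_r$ satisfies \eqref{eq:parallel} for $0 < r < \infty$. So do $S_0$ and $S_\infty$, by inspection, and \eqref{eq:parallel} is preserved by mixing.

  \medskip
  \noindent\emph{Necessity.} Let $V_{ij} = (p_i - h_i)\partial_j - (p_j - h_j)\partial_i$. Then
  \begin{align*}
    V_{ij} \, p^n = p^n \{ (p_i - h_i)(n_j - Nh_j) - (p_j - h_j)(n_i - Nh_i) \}.
  \end{align*}
  If $\Pi$ satisfies \eqref{eq:parallel}, this integrates to zero. Polynomials are dense in $C^1([0,1]^m)$, so
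  \begin{align}
    \label{eq:invariant}
    \int V_{ij} \, g \, d\Pi = 0 \quad \text{for all } i, j \text{ and all } g \in C^1([0,1]^m).
  \end{align}

  Consider first the boundary of the simplex. For distinct $i,j,k$, the field $V = h_i V_{jk} + h_j V_{ki} + h_k V_{ij}$ satisfies $Vp_i = p_i(h_j p_k - h_k p_j)$ and $Vp_k = p_k(h_i p_j - h_j p_i)$. As $L \to \infty$, the function $V\{p_i(1-p_k)^L\}$ converges boundedly to $-h_k p_i p_j 1(p_k = 0)$. By \eqref{eq:invariant}, $p_i p_j 1(p_k = 0) = 0$ almost surely. Hence the boundary mass of $\Pi$ lies on the vertices.

  Next let $f$ be smooth with compact support in $\Reals^{m-1} \setminus \{x^*\}$, and put $\bar f(r) = S_r f$ and $f_0 = f - \bar f(R)$. For each $r$, the function $f_0 J$ integrates to zero over $\mathbb S^{m-2}$, which is connected because $m \ge 3$. It is therefore the spherical Laplacian of a unique $u(r,\cdot)$ with mean zero, and $u$ is smooth in $(r,\xi)$ with compact support. The field $X = J^{-1} \nabla_\xi u$ is tangent to the level sets of $R$, and its divergence with respect to $dx = J \, dr \, d\xi$ is $f_0$. Write $X_i$ for its components in the $x$ coordinates, and set
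  \begin{align*}
    g_{ij} = \frac{X_j \, \partial_i R - X_i \, \partial_j R}{|\nabla R|^2}, \qquad i < j < m.
  \end{align*}
  Because $X \cdot \nabla R = 0$, we have $X = \sum_{i<j<m} g_{ij} V_{ij}$. Each $V_{ij} = (\partial_i R)\partial_j - (\partial_j R)\partial_i$ has zero divergence, so $f_0 = \sum_{i<j<m} V_{ij} \, g_{ij}$. The $g_{ij}$ are smooth with compact support in the interior of the simplex, so \eqref{eq:invariant} applies and gives $\int f \, d\Pi = \int \bar f(R) \, d\Pi$.

  Thus the restriction of $\Pi$ to $\{0 < R < \infty\}$ is a mixture of the $S_r$. Any mass at $h$ is a multiple of $S_0$. These laws and $\Pi$ all have mean $h$, so the remaining mass, on the vertices, is a multiple of $S_\infty$.
\end{proof}

The additional priors on a finite space can have weights in $[0,1]$. If $\phi \not\equiv 0$ is continuous, nonincreasing and compactly supported, then $0 \le N\psi \le \phi$. By \eqref{eq:parts}, the prior proportional to $\phi(R) \, dx$ has $0 \le w_N \le 1$. It is not of the form \eqref{eq:model}, since it has a density that vanishes near the boundary.

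\begin{proof}[Proof of Theorem~\ref{thm:char}(a)]
  Sufficiency follows from conjugacy by averaging over $\alpha$. For necessity, we first show that each $S_r$ is close to a mixture of Dirichlet laws when $m$ is large, uniformly in $r$.

  Let $\E_\alpha$ denote expectation under $\DP(\alpha,H)$. On a finite space $\E_\alpha p^n = \prod_i (\alpha h_i)_{n_i}/(\alpha)_N$, in terms of rising factorials. By partial fractions, every polynomial $f$ has a finite expansion
  \begin{align}
    \label{eq:fractions}
    \E_\alpha f = c_0 + \sum_{j \ge 1} \frac{c_j}{\alpha + j}, \qquad 0 \le \alpha \le \infty.
  \end{align}
  The Laplace transform of the continuous function $r \mapsto \nu(r) S_r f$ is $Z(\alpha) \E_\alpha f$. Inverting it gives
  \begin{align}
    \label{eq:inverse}
    S_r f = c_0 + \sum_{j \ge 1} c_j \int_0^r e^{-jt} \, \frac{\nu(r-t)}{\nu(r)} \, dt, \qquad 0 < r < \infty.
  \end{align}
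  Binet's formula \citep[Section 12.31]{WhittakerWatson1927} states that, for $z > 0$,
  \begin{align*}
    \log\Gamma(z) = (z - \tfrac12)\log z - z + \tfrac12\log(2\pi) + \int_0^\infty e^{-zt} \, \frac{\beta(t)}{t} \, dt,
    \qquad \beta(t) = \frac12 - \frac1t + \frac{1}{e^t - 1}.
  \end{align*}
  The function $\beta$ is positive and increasing, as $\beta(0+) = 0$ and $\beta'(t) = t^{-2} - \{2\sinh(t/2)\}^{-2} > 0$. Substituting into \eqref{eq:Z}, we find for a constant $C > 0$ that
  \begin{align*}
    Z(\alpha) = C \alpha^{-(m-1)/2} \exp\left\{ \int_0^\infty e^{-\alpha t} \, \frac{\sum_i \beta(t/h_i) - \beta(t)}{t} \, dt \right\}.
  \end{align*}
  The integrand is nonnegative, so expanding the exponential shows that the last factor is the Laplace transform of a positive measure. Let $m \ge 4$ and $\kappa = (m-3)/2$. As $\alpha^{-(m-1)/2}$ is the transform of $r^\kappa/\Gamma(\kappa+1)$, there is a positive measure $\mu$ on $[0,\infty)$ with $\nu(r) = \int (r-s)_+^\kappa \, \mu(ds)$ for all $r > 0$. Consequently, setting $\nu = 0$ on $(-\infty,0]$,
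  \begin{align*}
    \frac{\nu(r-t)}{\nu(r)} = \int \Big(1 - \frac{\alpha t}{\kappa}\Big)_+^\kappa \, \pi_r(d\alpha), \qquad t \ge 0,
  \end{align*}
  where $\pi_r$ is the image of the probability measure $(r-s)_+^\kappa \, \mu(ds)/\nu(r)$ under $s \mapsto \kappa/(r-s)$. Let $\eta_m = \sup_{u \ge 0} |(1 - u/\kappa)_+^\kappa - e^{-u}|$, which tends to zero as $m \to \infty$. Comparing \eqref{eq:inverse} with \eqref{eq:fractions} yields
  \begin{align}
    \label{eq:approx}
    \left| S_r f - \int \E_\alpha f \, \pi_r(d\alpha) \right| \le \eta_m \sum_{j \ge 1} |c_j|.
  \end{align}
  This also holds at the endpoints, with $\pi_0 = \delta_\infty$ and $\pi_\infty = \delta_0$.

  Now let $H$ have infinite support and let $\Pi$ shrink linearly toward $H$. Cells of $H$-measure zero have $P$-measure zero almost surely, and we ignore them. The number $m_k$ of remaining cells in the $k$th dyadic partition tends to infinity. Let $p$ and $h$ be the masses that $P$ and $H$ give to these cells. Integrate the identity $\Phat_N - H = (1-w_N)(\bbP_N - H)$ over the event that $Y_1,\ldots,Y_N$ fall in specified cells, with counts $n$. This shows that the law of $p$ satisfies \eqref{eq:parallel}. For large $k$, part (b) and \eqref{eq:approx} then give a distribution $\pi^{(k)}$ on $[0,\infty]$ such that
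  \begin{align*}
    \left| \int f \, d\Pi - \int \E_\alpha f \, \pi^{(k)}(d\alpha) \right| \le \eta_{m_k} \sum_{j \ge 1} |c_j|
  \end{align*}
  for every polynomial $f$ in the cell masses. A polynomial in the masses of one partition is also a polynomial in those of each later partition. Its coefficients $c_j$ do not change, since they are determined by the function $\alpha \mapsto \E_\alpha f$. This function is continuous on the compact set $[0,\infty]$, so any weak limit point $\pi$ of the $\pi^{(k)}$ satisfies $\int f \, d\Pi = \int \E_\alpha f \, \pi(d\alpha)$ for all such $f$. These moments determine the law of $P$, because the nested dyadic partitions generate the Borel sets.
\end{proof}

It remains to treat the weak metric.

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
  Choose $H_k$ concentrated on $\mathbb Q^d$ with $\rho(H_k,H) \le \epsilon_k/3$. Draw $k \ge 1$ with probability $\pi_k > 0$, draw $Z_1,\ldots,Z_k \iid H$, and set
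  \begin{align*}
    P = u H_k + \frac{1-u}{k} \sum_{i=1}^k \delta_{Z_i},
    \qquad u = \min\{w_k(Z_{1:k}), 1 - \epsilon_k/6\}.
  \end{align*}
  Under $H^N$, the sample consists of $N$ distinct points outside $\mathbb Q^d$, and the prior can explain these only as distinct $Z_i$. On such samples, the predictive law given $k$ has a density with respect to $H^N$. This density is zero if $k < N$, at most $k^{-N} k!/(k-N)! \le 1$ if $k > N$, and at least $b_N = N! \{\epsilon_N/(6N)\}^N$ if $k = N$. Choose the weights so that $\sum_{k > N} \pi_k \le \pi_N b_N \epsilon_N/6$ for all $N$. Then $k = N$ has posterior probability at least $1 - \epsilon_N/6$. On that event $Z_{1:N}$ is a permutation of the sample, so $P$ is within $2\epsilon_N/3$ of $w_N H + (1-w_N)\bbP_N$. Since $\rho \le 2$, the complementary event adds at most $\epsilon_N/3$ to the error of the posterior mean.
\end{proof}

\end{document}
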